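\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ev}{\mathrm{ev}}
\DeclareMathOperator{\Span}{Span}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{#1}}
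\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step (#1)} \emph{#2}}

\begin{document}

\title[Sphere constraints and low-mode forcing]{Sphere Constraints and Low-Mode Forcing: A Short Proof of a Corrected Reachability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the equation $\partial_t\M=\M\times\bv$ for maps from $(0,1)$ to the sphere, controlled through three low cosine modes. Mukherjee, Fahim and Hausenblas state that some finite Fourier projection is unreachable from a constant state, and that all are reachable from a non-constant one. We prove the first assertion. We show that the second is false as stated, and give a short proof of its sharp form. A target can be matched on a given finite set of modes, from every initial state symmetric about $1/2$, if and only if it is not of the form $p/|p|$ with $p$ in the span of those modes. Any positive time suffices. For non-symmetric initial states we determine the reachable projections up to the boundary of an explicit convex body. The same results hold for forcing in all directions at any two consecutive frequencies. The positive statements extend, in small time, to the harmonic map heat flow.
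\end{abstract}

\maketitle

\textbf{Keywords and phrases:} Sphere-constrained flows, low-mode forcing, controllability in projections, ensemble control, harmonic map heat flow.

\textbf{AMS subject classification (2020):} Primary 93B05, 93C20; Secondary 93B03, 58E20, 35K55.

\section{Introduction}

The heat flow of \textsc{Eells and Sampson} \cite{ES} is the basic example of an evolution equation whose unknown takes values in a manifold. When the manifold is $\Sph$, the unknown may be read as a magnetisation, and it is natural to steer it by an applied field with only a few spatial modes. The constraint then plays two roles. Rotations of the sphere do not commute, so a few modes can influence all the others. But the sphere is also bounded and strictly convex, which limits the Fourier coefficients that can be attained.

\subsection*{Forced equations with values in the sphere}
An applied field $\bv$ enters both the harmonic map heat flow and the Landau--Lifshitz--Gilbert equation through terms tangent to the sphere, the simplest of which is $\M\times\bv$. Keeping only this term gives
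\[
\partial_t\M=\M\times\bv,\qquad \M:[0,T]\times(0,1)\to\Sph .
\]
We ask whether finitely many Fourier coefficients of $\M(T)$ can be prescribed exactly.

\subsection*{Reachability for sphere-valued equations}
Control problems for the harmonic map heat flow were studied by \textsc{Liu} \cite{Liu} and by \textsc{Coron and Xiang} \cite{CX}. Low-mode control of Galerkin approximations of the Landau--Lifshitz--Gilbert equation was considered in \cite{BHM}. Our starting point is the work of \textsc{Mukherjee, Fahim and Hausenblas} \cite{MFH}, who use the three control fields $\be_1$, $\be_2$ and $\cos(2\pi x)\be_1$. Their main theorem \cite[Theorem 2.4]{MFH} makes two assertions.
\begin{itemize}
\item[(A)] From a constant initial state, the projection of some target on a finite set of modes cannot be reached in any time.
\item[(B)] From a non-constant initial state, every target can be reached on every finite set of modes.
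\end{itemize}
A second theorem \cite[Theorem 2.5]{MFH} asserts global controllability when all directions are forced at the frequencies $1$ and $2$. A similar behaviour is conjectured there for the frequencies $m$ and $m+1$. The arguments compute iterated brackets of infinite block matrices acting on the Fourier coefficients, and occupy several appendices. We know of no other treatment of these statements.

\subsection*{Ensemble control and controllability in projections}
Before any Fourier expansion, the equation is a family of Bloch equations indexed by $x$ and driven by a common control. \textsc{Li and Khaneja} \cite{LK} observed that brackets in such ensembles produce powers of the parameter, so that approximate controllability reduces to polynomial approximation; see also \cite{BCR,ABS,LZ}. \textsc{Beauchard, Coron and Rouchon} \cite{BCR} showed that holomorphic dependence on the parameter obstructs exact controllability. We use both ideas. Exact control of finitely many moments of an ensemble was defined, but not pursued, by \textsc{Agrachev, Baryshnikov and Sarychev} \cite{ABS}.

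Exact controllability in projections goes back to the work of \textsc{Agrachev and Sarychev} on fluids \cite{AS}. For Schr\"odinger equations it was obtained in \cite{CS,BCC} from Galerkin approximations and degree theory. There the projection of the target must lie in the open unit ball, a condition analogous to \eqref{eq:interior} below.

\subsection{Contribution of the Paper}
The theorem of \cite{MFH} cannot be proved as printed, because \emph{assertion \textup{(B)} is false}. From the non-constant state
\begin{equation}\label{eq:U}
\U(x)=\frac{(1,\ \cos 2\pi x,\ 0)^\top}{\sqrt{1+\cos^2 2\pi x}}
\end{equation}
no control produces the mean value $\be_1$.

\textbf{Theorem~\ref{thm:main}} proves (A) and determines exactly the targets for which (B) is true. The states in \cite{MFH} are series in $\cos 2\pi kx$, hence symmetric about $1/2$. For such initial states, (B) holds for every target except the maps $p/|p|$ with $p$ in the span of the observed modes. It then holds in any time, and from constant states as well. Each of the excluded targets gives a counterexample to (B). The theorem also covers non-symmetric initial states. \textbf{Theorem~\ref{thm:high}} gives the same conclusions for the frequencies $m$ and $m+1$, for every $m\ge1$. This corrects \cite[Theorem 2.5]{MFH} and proves the conjecture in the corrected form.

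The proof of reachability has four short steps, and its only non-elementary tools are the Weierstrass theorem, the Lie product formula for matrices and the implicit function theorem. Two choices make it short. First, we work pointwise in $x$ and transport the control fields by the flows, as in the orbit theorem of \textsc{Sussmann} \cite{Su}. Four cross products then replace the bracket calculus of \cite{MFH}, and one density statement gives both approximation and the rank condition. Second, one convex minimisation gives a function which has exactly the required projection \emph{and} at which the rank is full. No Galerkin approximation or degree theory is needed for the two theorems. The minimisation is a variant of the classical duality method for moment problems and bang-bang controls \cite{KN,FPZ}; we shift the functional by a polynomial of high degree to force full rank. No result of \cite{MFH}, and no controllability theorem, is used.

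\subsection*{Remaining Questions}
Matching a target $p/|p|$ on the observed modes amounts to reaching it exactly. We do not describe all the initial states from which this is possible. For the heat flow we prove only the positive statements.

\subsection*{Plan of the paper}
Section~\ref{sec:system} contains the setting, the two theorems and their proofs. Section~\ref{sec:heat} adds the heat flow as a drift. Appendix~\ref{app:extremal} lists the sets of modes for which exceptional targets occur. The proofs of the theorems depend on neither of these.

\section{The controlled system without drift}\label{sec:system}

A \emph{state} is an element of $\HH^1(0,1;\Sph)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\LL^2=L^2(0,1;\RR^3)$, and put
\[
c_k(x)=\cos 2\pi kx,\qquad c=c_1 .
\]
For a finite non-empty set $\CG\subset\NN_0\times\{1,2,3\}$, let
\[
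H_\CG=\Span\{c_k\be_j:(k,j)\in\CG\},
\]
and let $\Pi_\CG$ be the orthogonal projection onto $H_\CG$. Prescribing $\Pi_\CG\M$ is the same as prescribing the Fourier coefficients of $\M$ indexed by $\CG$. Each $c_k$ is a polynomial of degree $k$ in $c$, and a non-zero polynomial in $c$ has finitely many zeros in $[0,1]$.

Given a finite set $\CK$ of forced modes, we consider
\begin{equation}\label{eq:system}
\partial_t\M(t,x)=\M(t,x)\times\bv(t,x),\qquad \M(0)=\M_0,\qquad \bv\in L^1(0,T;H_\CK).
\end{equation}
This is a linear ordinary differential equation for each $x$. Its solution is $\M(t,x)=Q(t,x)\M_0(x)$, where $Q(t,x)\in SO(3)$ is a smooth function of $c(x)$. Since $c'(0)=c'(1)=0$, Neumann conditions are preserved whenever $\M_0$ satisfies them.

Call $f$ \emph{even} if $f(1-x)=f(x)$, and let $\EE\subset\LL^2$ be the subspace of even functions. By the Weierstrass theorem, the $\RR^3$-valued polynomials in $c$ are dense in $\EE$. Thus the states represented by the Fourier expansion of \cite{MFH} are exactly the even ones. To include all states, put
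\[
f^{\ev}(x)=\tfrac12\bigl(f(x)+f(1-x)\bigr),\qquad \rho=|\M_0^{\ev}| .
\]
The function $\rho$ is continuous, $\rho\le1$ and $\rho(1/2)=1$. If $\M_0$ is even, then $\rho\equiv1$. Since $Q$ is even,
\begin{equation}\label{eq:even}
\Pi_\CG\M(T)=\Pi_\CG\bigl(Q(T)\M_0^{\ev}\bigr).
\end{equation}

\subsection{Reachability in finite-dimensional projections}

\begin{defi}
A state $\M_1$ is \emph{$\CG$-reachable from $\M_0$ in time $T$} if some control in \eqref{eq:system} gives $\Pi_\CG\M(T)=\Pi_\CG\M_1$. It is \emph{$\CG$-reachable} if this holds for some $T>0$.
\end{defi}

\begin{defi}
A state is \emph{$\CG$-extremal} if it equals $p/|p|$ almost everywhere for some $p\in H_\CG\setminus\{0\}$.
\end{defi}

The first notion is that of \cite[Definition 2.2]{MFH}. The extremal states depend on at most $|\CG|-1$ real parameters.

\begin{thm}\label{thm:main}
Let $\CK=\{(0,1),(0,2),(1,1)\}$. Let $\M_0$ be a state, let $\CG$ be finite and non-empty, and let $T>0$.
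\begin{itemize}
\item[(a)] If $y\in H_\CG$ satisfies
\begin{equation}\label{eq:interior}
\langle y,p\rangle<\int_0^1\rho\,|p|\,dx\qquad\text{for all }p\in H_\CG\setminus\{0\},
\end{equation}
then some piecewise constant control gives $\Pi_\CG\M(T)=y$. Conversely, every attainable $y$ satisfies \eqref{eq:interior} with $\le$ in place of $<$.
\item[(b)] If $\M_0$ is even, constant or not, then every state that is not $\CG$-extremal is $\CG$-reachable from $\M_0$ in time $T$.
\item[(c)] If $\M_0$ is constant, then no non-constant $\CG$-extremal state is $\CG$-reachable from $\M_0$. This applies to the state $\U$ in \eqref{eq:U} whenever $\CG\supset\{(0,1),(1,2)\}$.
\item[(d)] For every $\CG$-extremal state $\M_1$ there is a non-constant, even, real-analytic initial state from which $\M_1$ is not $\CG$-reachable.
\end{itemize}
\end{thm}

\begin{proof}
For $a\in\EE$, let $R_a(x)\in SO(3)$ be the exponential of the skew-symmetric map $\xi\mapsto\xi\times a(x)$. Acting pointwise, $R_a$ is a linear isometry of $\EE$. Let $\Gamma$ be the set of finite products $R_{b_k}\cdots R_{b_1}$ with $b_i\in H_\CK$. It is a group, since $R_b^{-1}=R_{-b}$. Such a product equals $Q(T)$ for the control that takes the values $kb_1/T,\dots,kb_k/T$ on consecutive intervals of length $T/k$. Put
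\[
\CD=\{\gamma b:\gamma\in\Gamma,\ b\in H_\CK\}\subset\EE .
\]
This set consists of bounded functions and is closed under multiplication by real numbers. Rotations preserve cross products, so $R_{\gamma b}=\gamma R_b\gamma^{-1}$. Hence
\begin{equation}\label{eq:exact}
R_a\in\Gamma\qquad\text{for all }a\in\CD .
\end{equation}

\proofpart{Part I: Proof of (a) and (b).}

\step{i}{The span of $\CD$ is dense in $\EE$.}
Its closure $V$ contains $H_\CK$ and is invariant under $\Gamma$. Differentiating $R_{tb}a$ at $t=0$ gives
\begin{equation}\label{eq:cross}
a\times b\in V\qquad\text{for all }a\in V,\ b\in H_\CK .
\end{equation}
Suppose that $c^n\be_1\in V$, which is true for $n=0$. Take cross products on the right with $\be_2$, $\be_1$, $c\be_1$ and $\be_2$ in turn. This gives
\[
c^n\be_3,\quad c^n\be_2,\quad -c^{n+1}\be_3,\quad c^{n+1}\be_1\ \in V .
\]
By induction $V$ contains all polynomials in $c$, so $V=\EE$.

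\step{ii}{If $f,w\in\EE$ and $|f|=|w|\le1$ almost everywhere, then $w$ lies in the $\LL^2$-closure of $\Gamma f$.}
Let $a=a_1+\dots+a_k$ with $a_i\in\CD$. By the Lie product formula at each $x$ and dominated convergence,
\[
(R_{a_1/n}\cdots R_{a_k/n})^nf\longrightarrow R_af\quad\text{in }\LL^2 .
\]
So $R_af\in\overline{\Gamma f}$ by \eqref{eq:exact}. This extends to all $a\in\EE$ by Step (i), because $|R_af-R_{a'}f|\le|a-a'|$ pointwise. Now choose $a$ so that $R_a$ is the half-turn taking $f$ to $w$. Explicitly, $a=\pi u/|u|$, where $u(x)$ is the first non-zero vector among $f(x)+w(x)$, $f(x)\times\be_1$ and $\be_2$.

\step{iii}{If $y$ satisfies \eqref{eq:interior}, there is $\W\in\EE$ with}
\begin{equation}\label{eq:W}
|\W|=\rho,\qquad \Pi_\CG\W=y,\qquad \W\times r\neq0\ \text{ in }\LL^2\ \text{ for all }r\in H_\CG\setminus\{0\}.
\end{equation}
Let $N$ be the largest frequency in $\CG$. Put $n=2N+1$ and $q=c^n\be_1+c^{2n}\be_2$, and consider the continuous function
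\[
J(p)=\int_0^1\rho\,|p+q|\,dx-\langle y,p\rangle,\qquad p\in H_\CG .
\]
By \eqref{eq:interior} and compactness of the unit sphere of $H_\CG$, there is $\delta>0$ with $J(p)\ge\delta\|p\|-\|q\|$. Hence $J$ has a minimiser $p$. The polynomial $p+q$ is non-zero, so it has finitely many zeros, and we may set
\[
\W=\rho\,\frac{p+q}{|p+q|} .
\]
By dominated convergence, the derivative of $J$ at $p$ in a direction $r\in H_\CG$ is $\langle\W-y,r\rangle$. It vanishes, so $\Pi_\CG\W=y$.

Suppose that $\W\times r=0$ with $r\in H_\CG$. Since $\rho>0$ on an interval, we obtain the polynomial identity
\[
p\times r+c^n(\be_1\times r)+c^{2n}(\be_2\times r)=0 .
\]
The exponents of $c$ in the three terms lie in the disjoint ranges $[0,2N]$, $[n,n+N]$ and $[2n,2n+N]$. Thus $\be_1\times r=\be_2\times r=0$, and $r=0$.

\step{iv}{Conclusion.}
The vectors $\Pi_\CG(\W\times a)$, $a\in\CD$, span $H_\CG$. Indeed, if $r\in H_\CG$ is orthogonal to all of them, then
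\[
\langle \W\times r,a\rangle=-\langle\W\times a,r\rangle=0\qquad\text{for all }a\in\CD .
\]
Step (i) gives $\W\times r=0$, and \eqref{eq:W} gives $r=0$. Choose $a_1,\dots,a_d\in\CD$ for which these vectors form a basis, and define
\[
F:\RR^d\times\EE\to H_\CG,\qquad F(s,f)=\Pi_\CG\bigl(R_{s_1a_1}\cdots R_{s_da_d}f\bigr).
\]
The map $F$ is smooth, since the $a_i$ are bounded. Moreover $F(0,\W)=y$, and $\partial_sF(0,\W)$ is invertible. By the implicit function theorem, $F(s,f)=y$ has a solution $s$ for every $f\in\EE$ close enough to $\W$. By Step (ii) we can take $f=\gamma\M_0^{\ev}$ with $\gamma\in\Gamma$. Then $R_{s_1a_1}\cdots R_{s_da_d}\gamma$ lies in $\Gamma$ by \eqref{eq:exact}, and the corresponding control gives $\Pi_\CG\M(T)=y$ by \eqref{eq:even}. The converse in (a) follows from \eqref{eq:even} and $|Q(T)\M_0^{\ev}|=\rho$.

For any state $\M$ and any $p\in H_\CG\setminus\{0\}$,
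\begin{equation}\label{eq:CS}
\langle\Pi_\CG\M,p\rangle=\int_0^1\M\cdot p\,dx\le\int_0^1|p|\,dx,\quad\text{with equality if and only if }\M=\frac{p}{|p|}\text{ a.e.}
\end{equation}
So the projection of a non-extremal state satisfies \eqref{eq:interior} with $\rho\equiv1$. This proves (b).

\proofpart{Part II: Proof of (c) and (d).}
If $\M_1$ is $\CG$-extremal, then \eqref{eq:CS} shows that $\Pi_\CG\M(T)=\Pi_\CG\M_1$ forces $\M(T)=\M_1$.

Call a state \emph{entire} if it equals $g\circ c$ for a holomorphic map $g:\CC\to\CC^3$. Replace $c(x)$ in \eqref{eq:system} by a complex parameter $z$. The result is a linear equation whose coefficients are polynomial in $z$ and integrable in $t$. Its Picard series, forwards or backwards in time, converges locally uniformly in $z$. Hence $\M(T)$ is entire if and only if $\M_0$ is.

An extremal state is entire only if it is constant. Indeed, let $p/|p|=g\circ c$, where $p=P\circ c$ for a real polynomial map $P\neq0$. The identity $g_j^2\,(P_1^2+P_2^2+P_3^2)=P_j^2$ holds on $[-1,1]$, hence on $\CC$. So $g_j^2$ is rational and entire, that is, a polynomial. It is bounded on $\RR$, and therefore constant.

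Constant states are entire, so (c) follows. For (d), start from the entire state $(\cos c,\sin c,0)^\top$ if $\M_1$ is non-constant. If $\M_1$ is constant, start from $\U$, which is not entire by the previous paragraph.
\end{proof}

\begin{rem}\label{rem:compare}
Part (c) gives assertion (A), and parts (b) and (d) give the sharp form of (B). The wording of (B) in \cite{MFH} allows three classes of targets, and it fails for each.
\begin{itemize}
\item If the targets are all states, it fails by (d). Excluding the zero mode does not help: take $\CG=\{(1,1),(2,2)\}$ and the nowhere vanishing $p=c_1\be_1+c_2\be_2$.
\item If the targets are the states lying in $H_\CG$, as in \cite[Definition 2.3]{MFH}, then they are polynomials of length one, hence constant. For $\CG=\{(0,1)\}$, the target $\be_1$ is not $\CG$-reachable from $\U$. Without a zero mode there are no such targets.
\item If the targets are all vectors of $H_\CG$, it fails because $\|\Pi_\CG\M(T)\|\le1$.
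\end{itemize}
The rank condition on which \cite{MFH} bases (B) also fails at some non-constant states. Every iterated bracket of the controlled fields has the form $\M\mapsto\M\times a$, and $\U\times a$ is orthogonal to $\be_1+c\be_2$ for every $a$.
\end{rem}

We turn to forcing without the zero mode. The set of modes in \cite[Theorem 2.5]{MFH} is the case $m=1$.

\begin{thm}\label{thm:high}
Let $m\ge1$ and $\CK=\{m,m+1\}\times\{1,2,3\}$. Then statements \textup{(a)--(d)} of Theorem~\ref{thm:main} hold. Moreover, in any time $T>0$, every even state can be steered arbitrarily close in $\LL^2$ to every other even state.
\end{thm}

By (c), exact global controllability fails, even in projections.

\begin{proof}
The particular set $\CK$ was used above only to deduce $V=\EE$ from \eqref{eq:cross}, and the last claim is Step (ii). So it suffices to prove $V=\EE$ again.

Let $S$ be the closed space of scalar functions $f\in L^2(0,1)$ with $f\be_j\in V$ for $j=1,2,3$. It contains $c_m$ and $c_{m+1}$, and by \eqref{eq:cross} it is invariant under multiplication by them. Hence it contains every polynomial without constant term in $\Phi=(c_m,c_{m+1})$. The map $\Phi$ never vanishes, since $4mx$ and $4(m+1)x$ cannot both be odd integers. By the Stone--Weierstrass theorem on $\Phi([0,1])$, the space $S$ contains every continuous function that is constant on the fibres of $\Phi$.

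If $\Phi(x)=\Phi(x')$, then $m(x\pm x')\in\ZZ$ and $(m+1)(x\pm x')\in\ZZ$ for some choice of the two signs. Equal signs give $x'\in\{x,1-x\}$. Opposite signs put both $x$ and $x'$ in the finite set $Z=[0,1]\cap\frac1{2m(m+1)}\ZZ$. So $S$ contains all even continuous functions that vanish on $Z$. These are dense among the even functions in $L^2(0,1)$, and $V=\EE$.
\end{proof}

\section{The harmonic map heat flow under low-mode forcing}\label{sec:heat}

We now add the drift and consider
\begin{equation}\label{eq:heat}
\partial_t\M=\M_{xx}+|\M_x|^2\M+\M\times\bv,\qquad \M_x(t,0)=\M_x(t,1)=0,\qquad\M(0)=\M_0 .
\end{equation}
Solutions are taken in $C([0,T];\HH^1)$, where $\HH^1=H^1(0,1;\RR^3)$, in the weak or, equivalently, the mild sense. The Neumann heat semigroup $e^{t\Delta}$ is a strongly continuous contraction semigroup on $\HH^1$. Expansion in the functions $\cos\pi kx$ gives
\begin{equation}\label{eq:smoothing}
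\|e^{t\Delta}f\|_{\HH^1}\le Ct^{-3/4}\|f\|_{L^1},\qquad 0<t\le1 .
\end{equation}
We run the controls of Section~\ref{sec:system} so fast that the drift becomes negligible. This is a standard device in bilinear control; see for instance \cite{DN}.

\begin{cor}\label{cor:heat}
Let $\CK$ be as in Theorem~\ref{thm:main} or Theorem~\ref{thm:high}. Let $\M_0$ be a state, let $\CG$ be finite, and let $y\in H_\CG$ satisfy \eqref{eq:interior}. For every sufficiently small $T>0$ there is a piecewise constant control for which the solution of \eqref{eq:heat} satisfies $\Pi_\CG\M(T)=y$. If $\M_0$ is even, this applies to $y=\Pi_\CG\M_1$ for every state $\M_1$ that is not $\CG$-extremal.
\end{cor}

\begin{proof}
In the notation of Step (iv), put $\gamma_s=R_{s_1a_1}\cdots R_{s_da_d}\gamma$ and $h(s)=\Pi_\CG\gamma_s\M_0$. If $\gamma\M_0^{\ev}$ is close enough to $\W$, then $h$ takes the value $y$ at a point where its derivative is invertible. So $h$ has a continuous right inverse $\sigma$ on a closed ball $B\subset H_\CG$ centred at $y$. From now on $s$ ranges over the compact set $\sigma(B)$.

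By the conjugation formula preceding \eqref{eq:exact}, $\gamma_s$ is produced in time $1$ by a piecewise constant control $\bv_s$, with fixed switching times and with values affine in $s$. Let $Q_s(\tau,x)$ be its propagator for \eqref{eq:system}. Then $Q_s$ and its first two $x$-derivatives are continuous in $(s,\tau,x)$, and $\partial_xQ_s=0$ at $x=0,1$. Use the control $T^{-1}\bv_s(t/T)$ in \eqref{eq:heat}, and write $\M=Qu$ with $Q=Q_s(t/T,x)$. The equation becomes
\[
\partial_tu=u_{xx}+Q^{-1}(2Q_xu_x+Q_{xx}u)+|(Qu)_x|^2u,\qquad u(0)=\M_0,
\]
with Neumann conditions.

Since $\HH^1\subset L^\infty$, the last two terms are bounded and Lipschitz in $u$, from bounded subsets of $\HH^1$ to $L^1$, uniformly in $s$, $t$ and $T$. They are also continuous in $(s,t)$. For small $T$, Duhamel's formula, \eqref{eq:smoothing} and the contraction principle give a unique solution $u_s$. It depends continuously on $s$ and satisfies
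\[
\|u_s(T)-e^{T\Delta}\M_0\|_{\HH^1}\le C'T^{1/4},
\]
with $C'$ independent of $s$ and $T$. The map $\M$ stays on the sphere, because $w=|\M|^2-1$ solves the linear Neumann problem $\partial_tw=w_{xx}+2|\M_x|^2w$ with $w(0)=0$.

The continuous maps $h_T(s)=\Pi_\CG\M(T)=\Pi_\CG\gamma_su_s(T)$ therefore converge uniformly to $h$ as $T\to0$. For small $T$, the map $z\mapsto y+z-h_T(\sigma(z))$ sends $B$ into itself. By Brouwer's theorem it has a fixed point $z$, and then $h_T(\sigma(z))=y$. The last claim follows from \eqref{eq:CS}.
\end{proof}

\appendix

\section{Extremal states and the observed modes}\label{app:extremal}

By Theorem~\ref{thm:main}(b) and (d), every state is $\CG$-reachable from every non-constant even state if and only if there are no $\CG$-extremal states. This can be read off from $\CG$. For $k\ge1$, let $2^{\nu(k)}$ be the largest power of $2$ dividing $k$.

\begin{prop}
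Let $\CG$ be finite and non-empty. There is no $\CG$-extremal state if and only if $\CG$ contains no pair $(0,j)$ and its elements $(k,j)$ either all have the same $j$ or all have the same $\nu(k)$.
\end{prop}

\begin{proof}
Suppose that the condition fails. If $(0,j)\in\CG$, then $\be_j$ is extremal. Otherwise the pairs $(\nu(k),j)$ lie neither in one row nor in one column, so two of them differ in both coordinates. Thus $\CG$ contains $(k,i)$ and $(l,j)$ with $i\ne j$ and $\nu(k)\ne\nu(l)$. The numbers $4kx$ and $4lx$ cannot both be odd integers. Hence $p=c_k\be_i+c_l\be_j$ has no zero, and $p/|p|$ is an extremal state.

Suppose that the condition holds, and let $p\in H_\CG\setminus\{0\}$. If all elements have the same $j$, then $p$ is parallel to $\be_j$ and has mean zero. So $p/|p|$ takes exactly the two values $\pm\be_j$, each on a set of positive measure. If all elements have the same $\nu(k)=\nu$, then $p(x_0+t)=-p(x_0-t)$ for $x_0=2^{-\nu-2}$, and the same holds for $p/|p|$. In neither case does $p/|p|$ agree almost everywhere with a continuous map into $\Sph$, so it is not a state.
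\end{proof}

\end{document}
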